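# One Identity for the Convergence of LIME and GLIME

Claude

*Autonomous unpublished manuscript*

## Abstract

Local explanations are computed from random samples, so it matters how many samples make them reproducible. Tan, Tian and Li [1] bound this number for LIME, for their framework GLIME, and for its instance GLIME-Binomial. We derive all three bounds from one identity and one application of Markov's inequality. The proof never inverts the empirical Gram matrix, and it needs no perturbation lemma, matrix Hoeffding inequality or union bound. It also improves the bounds. For GLIME-Binomial, $\epsilon^{-2}d^5e^{4/\sigma^2}$ becomes $d(\epsilon^{-2}+d)e^{2/\sigma^2}$. For LIME, the factor $2^{4d}$ becomes $(2/(1+e^{-1/\sigma^2}))^d$, and this base is optimal under the usual regularization. Our bounds hold for every accuracy and every penalty. The published statements need a few qualifications, which we justify by counterexamples.

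## 1 Introduction

How many perturbed images does it take before an explanation stops depending on the random seed? Why does the answer change when locality is moved from the sample weights into the sampling distribution? Tan, Tian and Li [1] study these questions for LIME [2] and for its generalization GLIME. Their main result is a group of three sample complexity bounds [1, Theorems 4.1 and 4.2, Corollary 4.3].

Their proof follows Garreau and Mardaoui [3] and writes the explanation as $\boldsymbol\Sigma_n^{-1}\boldsymbol\Gamma_n$. It evaluates the limit of $\boldsymbol\Sigma_n$ by binomial sums and inverts it by the Sherman–Morrison formula. It then applies the matrix Hoeffding inequality to $\boldsymbol\Sigma_n$ and a second concentration inequality to $\boldsymbol\Gamma_n$. A quoted perturbation lemma joins the estimates under three conditions on $n$.

The shortest alternative we know uses the deterministic least squares inequality of [4]. It still requires two probabilistic estimates, one for the conditioning of the empirical Gram matrix and one for the noise.

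One estimate is enough. We build the desired accuracy $\epsilon$ into an average $\bar{\boldsymbol\xi}$ of independent centered matrices, chosen so that the error $\mathbf u$ of the explanation satisfies

$$\mathbf u=\bar{\boldsymbol\xi}\begin{pmatrix}\epsilon\\ \mathbf u\end{pmatrix}.$$

If $\|\mathbf u\|_2\ge\epsilon$, then $\|\bar{\boldsymbol\xi}\|_F\ge1/\sqrt2$. An average of bounded centered Euclidean vectors is rarely that large.

This paper makes three contributions:

- We give a short, self-contained tail bound for weighted ridge regression, and obtain the three results of [1] by estimating its single parameter.
- We improve the bounds for LIME and GLIME-Binomial, and remove the symmetry assumption from the bound for GLIME.
- We prove a lower bound for LIME. It establishes the exponential gap between LIME and GLIME-Binomial, which [1] infers by comparing upper bounds.

## 2 Preliminary

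### 2.1 Notations

A sample is a triple $(\mathbf z,y,\pi)$. The bounded vector $\mathbf z\in\mathbb R^d$ is a perturbation in feature space, written $\mathbf z'$ in [1]. The number $y\in[0,1]$ is the model's output on the corresponding input, and $\pi\in[0,1]$ is the sample weight. Independent copies are indexed by $i=1,\dots,n$. We write $\|\cdot\|_2$ for the Euclidean and operator norms, and $\|\cdot\|_F$ for the Frobenius norm.

### 2.2 A brief review of LIME and GLIME

**Feature attributions.** Given $\lambda\ge0$, set

$$\boldsymbol\Sigma=\mathbb E[\pi\mathbf z\mathbf z^\top],\qquad \boldsymbol\Gamma=\mathbb E[\pi y\mathbf z],\qquad \mathbf A=\boldsymbol\Sigma+\lambda\mathbf I .$$

As in [1], $\mathbf A$ is assumed invertible. Then $\mathbf w_\lambda=\mathbf A^{-1}\boldsymbol\Gamma$ minimizes

$$L(\mathbf v)=\mathbb E[\pi(y-\mathbf z^\top\mathbf v)^2]+\lambda\|\mathbf v\|_2^2 .$$

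The computed explanation $\hat{\mathbf w}$ is any minimizer of $L$ with the expectation replaced by the sample average. It satisfies

$$\frac1n\sum_{i=1}^n\pi_i\mathbf z_i(y_i-\mathbf z_i^\top\hat{\mathbf w})=\lambda\hat{\mathbf w}.\tag{1}$$

The penalty is either fixed or, as in the LIME implementation, equal to $\alpha/n$ for a constant $\alpha$.

**Sample generation.** Fix a kernel width $\sigma>0$ and put

$$p=\frac1{1+e^{-1/\sigma^2}},\qquad \kappa=\frac1{p(1-p)},\qquad\text{so that}\quad 4\le\kappa\le4e^{1/\sigma^2}.$$

Let $Q$ be the law of $d$ independent Bernoulli$(p)$ variables.

- LIME draws $\mathbf z$ uniformly from $\{0,1\}^d$ and uses $\pi=\exp(-\|\mathbf 1-\mathbf z\|_2^2/\sigma^2)$.
- GLIME draws $\mathbf z$ from a chosen distribution and uses $\pi=1$.
- GLIME-Binomial is GLIME with $\mathbf z\sim Q$.

We set $K=(2p)^d\le 2^d$ for LIME and $K=1$ for GLIME-Binomial.

### 2.3 The published bounds

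Let $\mathbf w=\lim_{n\to\infty}\hat{\mathbf w}$. The results of [1] assert that $\mathbb P(\|\hat{\mathbf w}-\mathbf w\|_2<\epsilon)\ge1-\delta$ when $n=\Omega(T\log(4d/\delta))$, with $T$ as follows.

| | Method | $T$ |
|---|---|---|
| (S1) | LIME | $\epsilon^{-2}d^52^{4d}e^{4/\sigma^2}$ |
| (S2) | GLIME | $\epsilon^{-2}M^2\nu^2d^3\gamma^4$ |
| (S3) | GLIME-Binomial | $\epsilon^{-2}d^5e^{4/\sigma^2}$ |

Here (S1) is the version in the appendix of [1], which is stronger than the one in its main text. The hypotheses of (S2) are

$$\|\mathbf z\|_2^2\le R,\qquad \|\mathbb E(\mathbf z\mathbf z^\top-\boldsymbol\Sigma)^2\|_2\le\nu^2,\qquad |yz_j|\le M\ \text{ for all } j,$$

and that $\boldsymbol\Sigma$ is a linear combination of $\mathbf I$ and $\mathbf 1\mathbf 1^\top$. The parameter $\gamma$ is $\|\boldsymbol\Sigma^{-1}\|_F$ in the appendix statement of [1] and $\|\mathbf A^{-1}\|_F$ in its proof. We cover both choices.

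With absolute constants and unrestricted parameters, these statements are false. They need an upper limit on $\epsilon$, and indeed their proofs use an $\epsilon$-independent threshold that the statements omit. The constant must also be allowed to depend on $\alpha$ when $\lambda=\alpha/n$, and on $R$ in (S2). Finally, (S2) must exclude degenerate cases such as $\nu=0$. Appendix A gives a counterexample for each point.

## 3 A general tail bound for local explanations

Fix $\epsilon>0$ and let $r=y-\mathbf z^\top\mathbf w_\lambda$ be the population residual. Define the $d\times(d+1)$ random matrices

$$\mathbf X=\pi\,\mathbf A^{-1}\mathbf z\,\big(r/\epsilon,\ -\mathbf z^\top\big),\qquad \boldsymbol\xi=\mathbf X-\mathbb E\mathbf X.\tag{2}$$

The first column of $\boldsymbol\xi$ records the noise, in units of $\epsilon$. The other columns record the fluctuation of the Gram matrix. With this scaling both need only be smaller than a constant, so one event controls them together.

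**Theorem 3.1.** *Let $N>0$ satisfy $\mathbb E\|\boldsymbol\xi\|_F^2\le N$ and $\|\boldsymbol\xi\|_F\le N$ almost surely. With probability at least $1-2e^{-n/(8N)}$, every solution $\hat{\mathbf w}$ of (1) satisfies $\|\hat{\mathbf w}-\mathbf w_\lambda\|_2<\epsilon$.*

The proof is in Appendix B.1. Thus $n\ge8N\log(2/\delta)$ samples suffice, and each application only has to supply $N$.

## 4 Sample complexity of LIME and GLIME

### 4.1 One tail bound covers all three methods

The next three results hold for all $\epsilon>0$, $\delta\in(0,1)$ and $\lambda\ge0$. We start with LIME (see Appendix B.2 for the proof).

**Theorem 4.1.** *For LIME, if*

$$n\ge16\,(2p)^d\kappa^2d\,(\epsilon^{-2}+d)\log(2/\delta),$$

*then $\mathbb P(\|\hat{\mathbf w}-\mathbf w_\lambda\|_2<\epsilon)\ge1-\delta$. Moreover, $\|\mathbf w_\lambda-\mathbf w_0\|_2\le\lambda(2p)^d\kappa^{3/2}$.*

For GLIME, no special form of $\boldsymbol\Sigma$ is needed (see Appendix B.3).

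**Theorem 4.2.** *Let $\pi=1$ and $\boldsymbol\Delta=\mathbf z\mathbf z^\top-\boldsymbol\Sigma$. Suppose that $\|\mathbb E\boldsymbol\Delta^2\|_2\le\nu^2$ and that, almost surely, $\|\boldsymbol\Delta\|_2\le R$ and $|yz_j|\le M$ for all $j$. Let $\gamma\ge\|\mathbf A^{-1}\|_F$ and $m=\sqrt d\,M\gamma/\epsilon$. If*

$$n\ge8\big[(1+m)^2(1+\gamma\nu)^2+(1+m)\gamma R\big]\log(2/\delta),$$

*then $\mathbb P(\|\hat{\mathbf w}-\mathbf w_\lambda\|_2<\epsilon)\ge1-\delta$.*

The hypothesis $\|\mathbf z\|_2^2\le R$ of (S2) implies $\|\boldsymbol\Delta\|_2\le R$, because $\mathbf z\mathbf z^\top$ and $\boldsymbol\Sigma$ then both lie between $\mathbf 0$ and $R\mathbf I$.

The computation for LIME also covers GLIME-Binomial, with $K=1$.

**Corollary 4.3.** *For GLIME-Binomial, if*

$$n\ge16\,\kappa^2d\,(\epsilon^{-2}+d)\log(2/\delta),$$

*then $\mathbb P(\|\hat{\mathbf w}-\mathbf w_\lambda\|_2<\epsilon)\ge1-\delta$. Moreover, $\|\mathbf w_\lambda-\mathbf w_0\|_2\le\lambda\kappa^{3/2}$.*

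### 4.2 The published bounds follow

Weakening these results gives (S1)–(S3) with explicit constants (see Appendix B.4).

**Corollary 4.4.** *In each of the following cases, $\mathbf w=\lim_n\hat{\mathbf w}$ exists almost surely and $\mathbb P(\|\hat{\mathbf w}-\mathbf w\|_2<\epsilon)\ge1-\delta$.*

*(i) The method is LIME or GLIME-Binomial, the penalty is $\alpha/n$ or is fixed (in which case read $\alpha=0$ below), $\epsilon\le d^{3/2}e^{1/\sigma^2}$, and*

$$n\ge(2^{11}+16\alpha)\,\epsilon^{-2}Kd^5e^{4/\sigma^2}\log(4d/\delta).$$

*(ii) The hypotheses of Theorem 4.2 hold with fixed $\lambda$, $\epsilon\le\sqrt d\,M\gamma$, $d\gamma\nu\ge1$, and*

$$n\ge\Big(128+\frac{16R}{dm\nu}\Big)\,\epsilon^{-2}M^2\nu^2d^3\gamma^4\log(4d/\delta).$$

*The condition $d\gamma\nu\ge1$ is automatic when $d\ge2$ and $\gamma=\|\boldsymbol\Sigma^{-1}\|_F$.*

The range in (i) includes every $\epsilon\le1$, and the range in (ii) includes every $\epsilon\le\|\mathbf w\|_2$.

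The constant in (ii) is at most $144$ once $\epsilon\le d^{3/2}M\gamma\nu/R$. It is also at most $144$ whenever $R\le d\nu$. This includes the case in which $\nu$ bounds $\|\boldsymbol\Delta\|_2$ almost surely, which is what the use of matrix Hoeffding in [1] requires.

### 4.3 LIME needs exponentially more samples than GLIME-Binomial

Tan, Tian and Li attribute the slow convergence of LIME to the penalty overwhelming the small sample weights. Their explanation can be turned into a lower bound (see Appendix B.5).

**Proposition 4.5.** *Run LIME with $\lambda=\alpha/n$, $\alpha>0$, on the model whose output $y$ is the first coordinate of $\mathbf z$. Then*

$$\mathbb P\big(\|\hat{\mathbf w}-\mathbf w_0\|_2<\tfrac12\big)\le\frac{4n}{\alpha(2p)^d}.$$

Fix $\sigma$, $\alpha>0$, $\epsilon\le1/2$ and $\delta$, and give both methods the penalty $\alpha/n$. The worst-case sample complexity of LIME then lies between constant multiples of $(2p)^d$ and $d^2(2p)^d$, where $2p>1$. That of GLIME-Binomial is $O(d^2)$.

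## 5 Related work

**Convergence of local explanations.** Separate concentration of $\boldsymbol\Sigma_n$ and $\boldsymbol\Gamma_n$ was used for tabular LIME by Garreau and von Luxburg [5], for images in [3], and for GLIME in [1]. The change of measure from LIME to GLIME-Binomial is due to [1], and we rederive it in one line. The analysis of regression estimators for Shapley values in [6] also has two parts, a matrix Chernoff bound and a second moment estimate.

**Least squares with random design.** The closest argument to ours is that of Kuchibhotla, Brown, Buja and Cai [4, Theorem 2.1]. They also rearrange the normal equations so that the error appears on both sides, and they bound it by two random quantities. Treating the response as an additional coordinate is a familiar device; see Catoni [7, Section 4.1]. Our step is to combine these ideas with the scaling in (2), which leaves one random quantity and cancels the penalty.

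Hsu, Kakade and Zhang [8] obtain refined prediction bounds through matrix concentration. Mourtada and Rosasco [9] avoid matrix concentration, but they bound the expected prediction error of a well-specified model, whereas a black-box model is generally not linear.

**Concentration in Euclidean norm.** The hyperbolic cosine argument in Appendix B.1 is a special case of the method of Pinelis [10], and we include it in full. Applying Hilbert space concentration to covariance operators is also classical [11]. The Frobenius norm can cost a factor of $d$ relative to the operator norm, and we do not claim that our polynomial factors are optimal.

## 6 Conclusion

The convergence guarantees for LIME and GLIME follow from the normal equations and a tail bound for one Euclidean average. For LIME and GLIME-Binomial the calculation is the same, apart from the reciprocal $K$ of the mean sample weight. Under the usual regularization, this factor is the true exponential cost of enforcing locality through weights.

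## Appendix A. More discussions

These examples justify the qualifications in Section 2.3. None of them is used in the proofs.

**The accuracy cannot be arbitrarily large.** Alon and Vu [12] proved that the largest possible absolute value of an entry of $\mathbf B^{-1}$, over invertible $\mathbf B\in\{0,1\}^{d\times d}$, is $d^{(1/2+o(1))d}$. For large $d$, choose $\mathbf B$ and $j$ with $\|\mathbf B^{-1}\mathbf e_j\|_2\ge d^{d/3}$. Let $y=1$ when $\mathbf z$ is row $j$ of $\mathbf B$, and $y=0$ otherwise. Take $\sigma=1$ and $\lambda=\alpha/n$ with $\alpha\ge0$, and let $d$ divide $n$.

Under either binary sampling law, the samples cycle through the rows of $\mathbf B$ with probability at least $4^{-dn}$. For such samples $\hat{\mathbf w}\to\mathbf B^{-1}\mathbf e_j$ as $n\to\infty$, whereas $\|\mathbf w_0\|_2\le\sqrt\kappa<3$ by Appendix B.2. The conclusion therefore fails for $\epsilon=d^{d/4}$, $\delta=5^{-dn}$ and large $n$. Yet (S1)–(S3) ask for only $d^{-d/2}2^{O(d)}n<n$ samples.

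**The constant must depend on $\alpha$.** Theorem 4.1 of [1] allows any $\alpha\le n$, with $\alpha$ written there as $\lambda$. At $\alpha=n$, Proposition 4.5 bounds the probability of being within $1/2$ of $\mathbf w_0$ by $4(2p)^{-d}$, however large $n$ is. If the target is instead $\mathbf w_\lambda$, our Theorem 4.1 holds uniformly in the penalty.

**The constant in (S2) must depend on $R$.** Take $d=2$ and $\lambda=0$. Let $\mathbf z=s\mathbf e_J$, with $J$ uniform on $\{1,2\}$. Independently of $J$, let $(s,y)=(n,0)$ with probability $n^{-4}$ and $(s,y)=(1,1)$ otherwise. Then $\boldsymbol\Sigma$ is a multiple of $\mathbf I$, we may take $M=\nu=1$ and $\gamma\le2\sqrt2$, and $\mathbf w_0\to\mathbf 1$ as $n\to\infty$.

With probability $n^{-4}/2$, the first sample is $n\mathbf e_1$, which forces $\hat w_1\le1/n$. The conclusion therefore fails for $\epsilon=1/2$, $\delta=n^{-5}$ and large $n$. Yet (S2) with an absolute constant asks for only $O(\log n)$ samples.

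**Degenerate designs must be excluded from (S2).** Take $d=1$, $\lambda=0$, $y=1$ and $z$ uniform on $\{-1,1\}$. Then $\nu=0$, so (S2) permits $n=1$. But $w_0=0$ and $|\hat w|=1$.

## Appendix B. Proofs

### B.1 Proof of Theorem 3.1

**The identity.** Let $\hat{\mathbf w}$ solve (1). Put $\mathbf u=\hat{\mathbf w}-\mathbf w_\lambda$ and $\mathbf b=(\epsilon,\mathbf u^\top)^\top$. By (2), $\mathbf X_i\mathbf b=\mathbf A^{-1}\pi_i\mathbf z_i(y_i-\mathbf z_i^\top\hat{\mathbf w})$. Using (1) for the sample average, and $\boldsymbol\Sigma=\mathbf A-\lambda\mathbf I$ for the deterministic matrix $\mathbb E\mathbf X$, we get

$$\frac1n\sum_i\mathbf X_i\mathbf b=\lambda\mathbf A^{-1}\hat{\mathbf w},\qquad(\mathbb E\mathbf X)\mathbf b=\mathbf A^{-1}(\boldsymbol\Gamma-\boldsymbol\Sigma\hat{\mathbf w})=\lambda\mathbf A^{-1}\hat{\mathbf w}-\mathbf u .$$

Subtracting gives $\bar{\boldsymbol\xi}\mathbf b=\mathbf u$, where $\bar{\boldsymbol\xi}=\frac1n\sum_i\boldsymbol\xi_i$. Hence

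$$\|\mathbf u\|_2^2\le\|\bar{\boldsymbol\xi}\|_F^2\,(\epsilon^2+\|\mathbf u\|_2^2),$$

so $\|\mathbf u\|_2\ge\epsilon$ implies $\|\bar{\boldsymbol\xi}\|_F\ge1/\sqrt2$.

**The tail bound.** The function $\Phi(\mathbf x)=\cosh\|\mathbf x\|_F$ is smooth, being a power series in $\|\mathbf x\|_F^2$. At radius $t$ its Hessian has eigenvalues $\cosh t$ and $(\sinh t)/t\le\cosh t$. If $\|\mathbf h\|_F\le1/2$, then $\Phi\le e^{1/2}\Phi(\mathbf x)\le2\Phi(\mathbf x)$ on the segment from $\mathbf x$ to $\mathbf x+\mathbf h$. Taylor's theorem then gives

$$\Phi(\mathbf x+\mathbf h)\le\Phi(\mathbf x)\,(1+\|\mathbf h\|_F^2)+\langle\nabla\Phi(\mathbf x),\mathbf h\rangle .$$

Apply this successively to the increments $\mathbf h_i=\boldsymbol\xi_i/(\sqrt8\,N)$, which satisfy $\|\mathbf h_i\|_F\le1/2$ and $\mathbb E\|\mathbf h_i\|_F^2\le1/(8N)$. They are independent and centered, so the linear terms have mean zero and

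$$\mathbb E\,\Phi\Big(\sum_i\mathbf h_i\Big)\le\Big(1+\frac1{8N}\Big)^n\le e^{n/(8N)}.$$

When $\|\bar{\boldsymbol\xi}\|_F\ge1/\sqrt2$, we have $\Phi(\sum_i\mathbf h_i)\ge\frac12e^{n/(4N)}$. By Markov's inequality, this has probability at most $2e^{-n/(8N)}$. ∎

### B.2 Proof of Theorem 4.1 and Corollary 4.3

Since $(1-p)/p=e^{-1/\sigma^2}$, the LIME weight is $\pi=Q(\mathbf z)/p^d$. Both methods therefore satisfy $\mathbb E[\pi g(\mathbf z)]=\mathbb E_Q[g(\mathbf z)]/K$ for every $g$. In particular,

$$\mathbb E\pi=\frac1K,\qquad\mathbf A\succeq\boldsymbol\Sigma=\frac{p(1-p)\mathbf I+p^2\mathbf 1\mathbf 1^\top}{K}\succeq\frac{\mathbf I}{K\kappa}.$$

Expanding $L$ about its minimizer gives

$$L(\mathbf w_\lambda)+\mathbf w_\lambda^\top\mathbf A\mathbf w_\lambda=L(\mathbf 0)\le1/K .$$

Hence $\mathbb E[\pi r^2]\le1/K$ and $\|\mathbf w_\lambda\|_2\le\sqrt\kappa$. The latter gives $|r|\le1+\sqrt{\kappa d}\le\kappa\sqrt d$.

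Because $\mathbf X$ is an outer product and $\pi\le1$,

$$\|\mathbf X\|_F^2=\pi^2\|\mathbf A^{-1}\mathbf z\|_2^2\Big(\frac{r^2}{\epsilon^2}+\|\mathbf z\|_2^2\Big)\le K^2\kappa^2d\;\pi\Big(\frac{r^2}{\epsilon^2}+d\Big).$$

Let $N_0=K\kappa^2d(\epsilon^{-2}+d)$. The right side has mean at most $N_0$, and it never exceeds $K^2\kappa^4d^2(\epsilon^{-2}+1)\le N_0^2$. Centering does not increase the second moment and at most doubles the uniform bound. So Theorem 3.1 applies with $N=2N_0$.

Finally, $\mathbf w_0-\mathbf w_\lambda=\lambda\mathbf A^{-1}\mathbf w_0$, and this has norm at most $\lambda K\kappa^{3/2}$. ∎

### B.3 Proof of Theorem 4.2

Let $\mathbf a=\mathbf A^{-1}y\mathbf z/\epsilon$. Then $\|\mathbf a\|_2\le m$ and $\mathbb E\mathbf a=\mathbf w_\lambda/\epsilon$, and (2) becomes

$$\boldsymbol\xi=(\mathbf a-\mathbb E\mathbf a,\ \mathbf 0)-\mathbf A^{-1}\boldsymbol\Delta\,(\mathbb E\mathbf a,\ \mathbf I).$$

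The last block matrix has operator norm at most $1+m$. Also,

$$\|\mathbf A^{-1}\boldsymbol\Delta\|_F\le\gamma R,\qquad\mathbb E\|\mathbf A^{-1}\boldsymbol\Delta\|_F^2=\operatorname{tr}\big(\mathbf A^{-1}\,\mathbb E[\boldsymbol\Delta^2]\,\mathbf A^{-1}\big)\le\gamma^2\nu^2 .$$

The triangle inequality gives

$$\|\boldsymbol\xi\|_F\le2m+(1+m)\gamma R,\qquad\big(\mathbb E\|\boldsymbol\xi\|_F^2\big)^{1/2}\le m+(1+m)\gamma\nu .$$

Since $2m\le(1+m)^2$, Theorem 3.1 applies with $N=(1+m)^2(1+\gamma\nu)^2+(1+m)\gamma R$. ∎

### B.4 Proof of Corollary 4.4

**The limit.** In both cases the value of $N$ found above is independent of $n$. Theorem 3.1 and the Borel–Cantelli lemma give $\hat{\mathbf w}-\mathbf w_\lambda\to\mathbf 0$ almost surely. Thus $\mathbf w=\mathbf w_\lambda$ for fixed $\lambda$, and $\mathbf w=\mathbf w_0$ for $\lambda=\alpha/n$.

**Case (i).** Apply Theorem 4.1 or Corollary 4.3 with accuracy $\epsilon/2$, and leave $\epsilon/2$ for $\|\mathbf w_\lambda-\mathbf w\|_2$. It suffices that

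$$n\ge\epsilon^{-2}K\big[64\kappa^2d(1+d\epsilon^2)\log(2/\delta)+2\alpha\kappa^{3/2}\epsilon\big].$$

Since $\kappa\le4e^{1/\sigma^2}$ and $\epsilon\le d^{3/2}e^{1/\sigma^2}$, the bracket is at most $(2^{11}+16\alpha)d^5e^{4/\sigma^2}\log(4d/\delta)$.

**Case (ii).** The quantity in (S2) is $T=(dm\gamma\nu)^2$. From $m\ge1$ and $d\gamma\nu\ge1$ we obtain

$$(1+m)^2(1+\gamma\nu)^2\le16T,\qquad(1+m)\gamma R\le\frac{2R}{dm\nu}\,T .$$

Theorem 4.2 now gives the claim.

For the last assertion, let $\gamma=\|\boldsymbol\Sigma^{-1}\|_F$, which is at least $\|\mathbf A^{-1}\|_F$. The eigenvalues $\mu_j$ of $\boldsymbol\Sigma$ are at least $1/\gamma$. Jensen's inequality gives $\mathbb E\|\mathbf z\|_2^4\ge(\operatorname{tr}\boldsymbol\Sigma)^2$, so

$$d\nu^2\ge\operatorname{tr}\mathbb E\boldsymbol\Delta^2=\mathbb E\|\mathbf z\|_2^4-\operatorname{tr}(\boldsymbol\Sigma^2)\ge\sum_{j\ne k}\mu_j\mu_k\ge\frac{d(d-1)}{\gamma^2}.$$

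Hence $\gamma\nu\ge1$ when $d\ge2$. ∎

### B.5 Proof of Proposition 4.5

The model is linear, so $\mathbf w_0=\mathbf e_1$. Comparing the empirical objective at $\hat{\mathbf w}$ and at $\mathbf 0$ gives $\alpha\|\hat{\mathbf w}\|_2^2\le\sum_i\pi_i$. Therefore $\mathbb E\|\hat{\mathbf w}\|_2^2\le n/(\alpha K)$, where $K=(2p)^d$. The event $\|\hat{\mathbf w}-\mathbf e_1\|_2<1/2$ requires $\|\hat{\mathbf w}\|_2^2>1/4$, and Markov's inequality bounds its probability by $4n/(\alpha K)$. ∎
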